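# A Uniform Convergence Theorem for the Successive Over-Relaxation Method for Quadratic Programs with Interval Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The SOR version of Hildreth's algorithm converges linearly on a feasible, strictly convex quadratic program with interval constraints, but it may first stall for an arbitrarily long time. We give an estimate for the whole run whose constants depend only on the matrices of the problem and on an upper bound $\bar\omega<2$ for the relaxation parameters. The rows may be used in any order, the parameters may tend to zero, and the constraint bounds may be read with errors of size $\eta$. After $t$ rounds, in each of which the parameters used on every row sum to at least one, the distance to the solution is $O(R/t+\eta)$, where $R$ is the initial distance. A refinement contains the known linear rate and bounds the time at which it sets in. For a fixed parameter and an almost cyclic order, the rate $1/t$ is best possible for every constraint matrix with linearly dependent rows. The constants are not explicit.

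## 1 Introduction

This paper is concerned with the problem

$$\mathrm P:\qquad \min\ \tfrac12\|x-x^0\|_Q^2\quad\text{s.t.}\quad \gamma\le Ax\le\delta .$$

Here $Q$ is symmetric and positive definite, $\|x\|_Q^2=\langle Qx,x\rangle$, and $A$ is an $m\times n$ matrix with nonzero rows $a_i$, $i\in I=\{1,\dots,m\}$. We permit $\gamma_i=\delta_i$, $\gamma_i=-\infty$ and $\delta_i=+\infty$, so equations and one-sided inequalities are included. Problem P is always assumed feasible. We denote its solution by $x^*$, put $R=\|x^0-x^*\|_Q$, and call $(x^0,\gamma,\delta)$ the *data*.

Hildreth's algorithm [11] treats one constraint at a time. Lent and Censor [17] analysed it with relaxation, Herman and Lent [10] adapted it to intervals, and Iusem and De Pierro [14] proved a linear rate. Shimazu, Fukushima and Ibaraki [21] combined relaxation with intervals. Their main theorem says that, for a fixed parameter $\omega\in(0,2)$ and an almost cyclic order, the iterates converge to $x^*$ and the error contracts linearly once the iteration number is large enough.

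Several refinements are now available. Linear rates for dual ascent and for the polyhedral Dykstra algorithm are proved in [5, 18, 20]. Wang and Lin [23] give a rate for cyclic coordinate descent that is valid from the first sweep, and Gladin and Ibodova [7] sharpen it for box-constrained quadratics. Non-cyclic orders for the unrelaxed method are studied in [13], and strong underrelaxation in [15].

When the rows are dependent, however, the constants in global linear estimates depend on the data. This is unavoidable, because the iteration can stall for an arbitrarily long time [2, 22], even when the dual Hessian is fixed [7]. The sublinear theory of cyclic coordinate descent [4, 12] gives a dual gap of order $1/t$ after $t$ sweeps. This yields a primal error of order $1/\sqrt t$, with a constant that involves the radius of a dual level set.

We prove the following for relaxation parameters in $(0,\bar\omega]$ with $\bar\omega<2$, and for any order of the rows. A *round* is a stretch of iterations in which the parameters used on each row sum to at least one. The constants $K$ and $\rho<1$ depend only on $A$, $Q$ and $\bar\omega$.

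1. If the bounds are read with errors at most $\eta$, then after $t\ge1$ rounds
$$\|x^{(k)}-x^*\|_Q\le K\{\rho^tR+\sigma(KR/t)+\eta\}.$$
Here $\sigma(\tau)$ is the largest slack at $x^*$ not exceeding $\tau$, or zero if there is none. In particular the error is $O(R/t+\eta)$, uniformly in the data.
2. With exact bounds, the total length of the steps is at most $KR$. The contraction of [21] holds after more than $KR/s_{\min}$ rounds, where $s_{\min}$ is the least positive slack.
3. The iterates converge to $x^*$ if the parameters used on each row have an infinite sum and the errors tend to zero. The errors need not be summable.

For a fixed parameter and an almost cyclic order, we also show that $1/t$ is the true worst-case order for every $A$ with dependent rows. To our knowledge, the uniform rate and the estimate under persistent errors are new even for Hildreth's original cyclic algorithm.

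Section 2 recalls the theorem of [21] and a property of relaxed projections. Section 3 states the algorithm, and Section 4 proves the convergence theorems. Section 5 examines their sharpness, and Section 6 contains closing remarks.

## 2 Preliminaries

Multiplying a constraint by a positive number does not change the primal iterates of the methods considered here. We therefore assume that $\langle a_i,Q^{-1}a_i\rangle=1$ for all $i$.

### 2.1 The method with a fixed parameter

The method of [21] starts from $(x,u)=(x^0,0)$. When row $i$ is selected, it computes

$$c=\operatorname{mid}\big(u_i,\ \omega(\delta_i-\langle a_i,x\rangle),\ \omega(\gamma_i-\langle a_i,x\rangle)\big),$$

where mid is the median. It then adds $cQ^{-1}a_i$ to $x$ and subtracts $c$ from $u_i$. The order is *almost cyclic* if every $C$ consecutive iterations use all rows. For such an order, $0<\omega<2$ and finite bounds $\gamma<\delta$, Theorems 4.3 and 4.4 of [21] give $x^{(k)}\to x^*$ and, for some $\rho<1$,

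$$\|x^{(k+C)}-x^*\|_Q\le\rho\|x^{(k)}-x^*\|_Q\quad\text{for all large }k. \tag{1}$$

Our proofs do not use this result.

### 2.2 Relaxed projections

Fix $\bar\omega\in(0,2)$ and unit vectors $h_j\in\mathbb R^n$, $j\in J$, with $|J|=p$. Let $s\in\mathbb R^J$ and $\eta\ge0$. An *$(s,\eta)$-path* is a finite sequence $y^{(0)},\dots,y^{(N)}$ generated by

$$r_j^{(k)}=s_j+\xi_j^{(k)}-\langle h_j,y^{(k)}\rangle,\qquad c_j^{(k)}=\lambda_j^{(k)}r_j^{(k)},\qquad y^{(k+1)}=y^{(k)}+\sum_jc_j^{(k)}h_j+f^{(k)},$$

where $\lambda_j^{(k)}\ge0$, $\sum_j\lambda_j^{(k)}\le\bar\omega$, $|\xi_j^{(k)}|\le\eta$, and the vectors $f^{(k)}$ are arbitrary. Its *input* and its *length above the level* $\zeta\ge0$ are

$$\beta=\|y^{(0)}\|+\sum_k\|f^{(k)}\|,\qquad L(\zeta)=\sum_{k,j}\lambda_j^{(k)}\big(|r_j^{(k)}|-\zeta\big)_+ .$$

Thus $L$ is nonincreasing and $L(0)=\sum_{k,j}|c_j^{(k)}|$.

We often rewrite a path in one of two ways. Some of the terms $c_j^{(k)}h_j$ may be moved into $f^{(k)}$, their $\lambda_j^{(k)}$ being set to zero. Also, if $|s_j|\le\tau$ for all indices in use, then $s_j$ may be absorbed in $\xi_j^{(k)}$. This gives a $(0,\tau+\eta)$-path with the same $L$.

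Omitting the superscript $k$, we have

$$\lambda_j(|r_j|-\zeta)_+\le|c_j|,\qquad\text{and}\qquad \lambda_j(|r_j|-\zeta)_+\ge\tfrac12|c_j|\ \text{ if }|r_j|\ge2\zeta. \tag{2}$$

By the Cauchy–Schwarz inequality, every $J'\subseteq J$ satisfies

$$\Big(\sum_{j\in J'}|c_j|\Big)^2\le\bar\omega\sum_{j\in J'}|c_j||r_j|. \tag{3}$$

Hence a step of a $(0,0)$-path with $f^{(k)}=0$ satisfies

$$\|y^{(k+1)}\|^2\le\|y^{(k)}\|^2-(2-\bar\omega)\sum_j|c_j^{(k)}||r_j^{(k)}|. \tag{4}$$

In particular, the symmetric matrices $T_k=\mathrm{Id}-\sum_j\lambda_j^{(k)}h_jh_j^T$ have norm at most one.

The next lemma is a version of two known facts. One is the boundedness of successive projections onto finitely many hyperplanes [1, 3, 19]. The other is the absolute convergence theorem of Güntürk and Thao [8]. We include a proof, since we need uniform constants, simultaneous steps and arbitrarily small parameters.

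**Lemma 2.1** *There is $K_0\ge1$, depending only on the $h_j$ and $\bar\omega$, such that every $(0,\eta)$-path satisfies*

$$\|y^{(k)}\|\le\beta+K_0\eta\ \text{ for all }k,\qquad L(2K_0\eta)\le K_0\beta .$$

**Proof.** Let $\eta=0$ first. The first inequality follows from $\|T_k\|\le1$. We prove the second by induction on $p$, the case $p=0$ being trivial. Let $K'$ be a constant valid for all proper subfamilies. For fixed $\lambda_j^{(k)}$, the path is linear in $y^{(0)}$ and the $f^{(k)}$. So it suffices to treat $f^{(k)}\equiv0$ and a unit vector $y^{(0)}$ in $V=\operatorname{span}\{h_j\}$.

For a unit vector $q\in V$, call $j$ *inner* if $\langle h_j,q\rangle=0$ and *outer* otherwise. Outer indices exist. Let $d(q)\in(0,1]$ be the least value of $|\langle h_j,q\rangle|$ among them. Finitely many open balls with centres $q$ and radii $d(q)/4$ cover the unit sphere of $V$. Let $d_*$ be the least $d(q)$ among these centres.

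Choose a ball containing $y^{(0)}$ and write $d=d(q)$. Follow the path until the sum of the outer $|c_j^{(k)}|$ first reaches $d/4$, or until the path ends. That sum is at most $d/4+2\le3$. With the outer terms moved into $f^{(k)}$, the points $y^{(k)}-q$ form a $(0,0)$-path for the inner family. Hence this stretch contributes at most $3+4K'$ to $L(0)$.

Every step of the stretch starts within $d/2$ of $q$, so its outer residuals have modulus at least $d/2$. If the sum does reach $d/4$, then by (4) the stretch ends at a point of norm at most

$$\chi=\{1-(2-\bar\omega)d_*^2/8\}^{1/2}<1.$$

Rescaling and repeating, we get $L(0)\le K_0:=(3+4K')/(1-\chi)$.

Now let $\eta\ge0$. Write $y^{(k)}=\hat y^{(k)}+\tilde y^{(k)}$, where $\hat y$ is the $(0,0)$-path obtained by setting all $\xi_j^{(k)}=0$. For a unit vector $v$,

$$\langle v,\tilde y^{(k)}\rangle=\sum_{l<k}\sum_j\xi_j^{(l)}\lambda_j^{(l)}\langle h_j,T_{l+1}\cdots T_{k-1}v\rangle .$$

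The points $v,\ T_{k-1}v,\ T_{k-2}T_{k-1}v,\dots$ form a $(0,0)$-path with input one. The sum therefore has modulus at most $K_0\eta$. Thus $\|\tilde y^{(k)}\|\le K_0\eta$ and $|r_j^{(k)}|\le|\langle h_j,\hat y^{(k)}\rangle|+2K_0\eta$. Both assertions now follow from the case $\eta=0$. □

## 3 SOR method with variable parameters and inexact bounds

We study the following extension of the method in Subsection 2.1. The vector $e_i$ is the $i$th unit vector of $\mathbb R^m$.

**Algorithm 3.1.**

*Initialization:* Put $(x^{(0)},u^{(0)}):=(x^0,0)$.

*Iteration $k$:* Take any $i_k\in I$, any $\omega_k\in(0,\bar\omega]$, and approximations $\gamma^{(k)}\le\delta^{(k)}$ of $\gamma_{i_k}$ and $\delta_{i_k}$. Put

$$\begin{aligned}
\Delta^{(k)}&:=\delta^{(k)}-\langle a_{i_k},x^{(k)}\rangle,\qquad \Gamma^{(k)}:=\gamma^{(k)}-\langle a_{i_k},x^{(k)}\rangle,\\
c^{(k)}&:=\operatorname{mid}\big(u^{(k)}_{i_k},\ \omega_k\Delta^{(k)},\ \omega_k\Gamma^{(k)}\big),\\
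x^{(k+1)}&:=x^{(k)}+c^{(k)}Q^{-1}a_{i_k},\qquad u^{(k+1)}:=u^{(k)}-c^{(k)}e_{i_k}.
\end{aligned}$$

Infinite bounds are kept as they are. Finite bounds are approximated with an error of at most $\eta_k$, and the run is *exact* if all $\eta_k=0$. This model covers errors in the inner products. It also covers an inconsistent system of intervals whose bounds are close to those of P. All choices may depend on the iterates.

The *weight* of the iterations $[l,k)=\{l,\dots,k-1\}$ is

$$\theta(l,k)=\min\Big\{1,\ \min_{i\in I}\sum_{\nu\in[l,k),\ i_\nu=i}\omega_\nu\Big\}.$$

A *round* is an interval of weight one, and $t(k)$ is the largest number of disjoint rounds in $[0,k)$. In the setting of Subsection 2.1, we have $t(k)\ge\lfloor k/(C\lceil1/\omega\rceil)\rfloor$.

Replacing $x$ by $Q^{1/2}x$ and $a_i$ by $Q^{-1/2}a_i$, we assume in the following definitions and in all proofs that $Q=\mathrm{Id}$ and $\|a_i\|=1$.

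As in [21], we split $u$ into its positive and negative parts. Let $J$ index the finite bounds. To $j\in J$ we attach a normal $h_j$, a *slack* $s_j\ge0$ and a multiplier $z_j^{(k)}\ge0$:

$$(h_j,s_j,z_j^{(k)})=\begin{cases}\big(a_i,\ \delta_i-\langle a_i,x^*\rangle,\ (u_i^{(k)})_+\big)&\text{for the upper bound of row }i,\\[2pt] \big(-a_i,\ \langle a_i,x^*\rangle-\gamma_i,\ (-u_i^{(k)})_+\big)&\text{for the lower bound of row }i.\end{cases}$$

The iteration keeps $u_i^{(k)}\le0$ if $\delta_i=+\infty$, and $u_i^{(k)}\ge0$ if $\gamma_i=-\infty$. Therefore

$$x^{(k)}=x^0-\sum_jz_j^{(k)}h_j. \tag{5}$$

For given $A$ there are only finitely many possible sets $J$. Constants depending on the family $\{h_j\}$ can thus be chosen independently of the data.

**Lemma 3.1** *On any interval of iterations where $\eta_k\le\eta$, the points $y^{(k)}=x^{(k)}-x^*$ form an $(s,\eta)$-path with $f^{(k)}=0$ and $c_j^{(k)}=z_j^{(k)}-z_j^{(k+1)}$. If $j$ is a bound of row $i_k$, the following also hold.*

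(a) *If $r_j^{(k)}<0$, then $|c^{(k)}|\ge\omega_k|r_j^{(k)}|$. The other bound of the row, if finite, then has residual at least $|r_j^{(k)}|$.*

(b) *If $z_j^{(k)}>0$ and $z_j^{(k+1)}>0$, then $c_j^{(k)}=\omega_kr_j^{(k)}$.*

**Proof.** For the bounds of other rows put $\lambda_j^{(k)}=\xi_j^{(k)}=0$. For row $i_k$, let the $\xi_j^{(k)}$ be the signed errors, so that the upper and lower residuals are $\Delta$ and $-\Gamma$. Here we drop the index $k$. By symmetry, assume $u=u_{i_k}\ge0$. The decreases of the upper and lower multipliers are $\lambda^+\Delta$ and $\lambda^-(-\Gamma)$, where

$$(\lambda^+,\lambda^-)=\begin{cases}(\omega,\ 0)&\text{if }u\ge\omega\Delta,\\ (u/\Delta,\ 0)&\text{if }\omega\Gamma\le u<\omega\Delta,\\ (u/\Delta,\ \omega-u/\Gamma)&\text{if }u<\omega\Gamma.\end{cases}$$

Terms belonging to infinite bounds are omitted. Since $\Gamma\le\Delta$, we have $\lambda^\pm\ge0$ and $\lambda^++\lambda^-\le\omega$ in each case. With (5), this proves the first assertion. Part (a) follows from $\omega\Gamma\le c\le\omega\Delta$. For (b), note that the upper multiplier remains positive only in the first case. □

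From now on, $L_{l,k}(\zeta)$ denotes the length above the level $\zeta$ of this path over the iterations $[l,k)$. Note that $|c^{(k)}|\le\sum_j|c_j^{(k)}|$.

## 4 Convergence Theorems

We first bound the length of a run. We then show that a round of small length forces all later errors to be small. Both theorems of this section follow from these two facts.

### 4.1 Global convergence

The dual objective weights the multipliers by the slacks, so it hardly changes during a stall among nearly coincident constraints. We replace $s$ by a bounded vector $w$ that detects motion at every scale. Its construction by successively reducing the support is in the spirit of the decomposition of Frank and Tardos [6].

**Lemma 4.1** *There is $K_1\ge1$, depending only on the $h_j$ and $\bar\omega$, with the following property. For every $s\in\mathbb R^J$ and $\eta\ge0$ there is $w\in\mathbb R^J$ such that*

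$$|w_j|\le K_1,\qquad w_js_j\ge0,\qquad w_j=0\ \text{ if }s_j=0, \tag{6}$$

*and every $(s,\eta)$-path satisfies*

$$L(K_1\eta)\le\sum_{k,j}w_jc_j^{(k)}+K_1\beta. \tag{7}$$

**Proof.** We show by induction on $|S|$ that one constant serves for all $s$ supported in $S\subseteq J$. For $S=\emptyset$, take $w=0$ and use Lemma 2.1. Let $S\ne\emptyset$, and let $K'$ serve for all proper subsets of $S$.

*Step 1: Reductions.* Fix $\bar s$ supported in $S$ with $\|\bar s\|_\infty=1$, and an index $j_0$ with $|\bar s_{j_0}|=1$. We shall find $\epsilon\in(0,\frac12]$ and a constant that serves for all $\eta$ and all

$$s=\bar s+s',\qquad s'\text{ supported in }S\setminus\{j_0\},\quad\|s'\|_\infty\le\epsilon. \tag{8}$$

This is enough. Indeed, the assertion is invariant under a common positive scaling of $s$, $\eta$ and the path. The positive multiples of the vectors (8) form a neighbourhood of $\bar s$ in $\mathbb R^S$, and finitely many such neighbourhoods cover the unit sphere.

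If $\eta>\epsilon$, every $(s,\eta)$-path is a $(0,(1+2/\epsilon)\eta)$-path, and $w=0$ works by Lemma 2.1. So let $\eta\le\epsilon$.

We may also assume $\beta=0$. A general path is the sum of an $(s,\eta)$-path with zero input and a $(0,0)$-path with input $\beta$, both having the same $\lambda_j^{(k)}$. By Lemma 2.1, the second summand changes $L(\zeta)$ by at most $K_0\beta$, and changes the sum in (7) by at most $\|w\|_\infty K_0\beta$.

The path is now a $(0,2)$-path with zero input. It therefore lies in the ball $\mathcal B=\{y:\|y\|\le2K_0\}$.

*Step 2: Division into pieces.* Put $\kappa=(2-\bar\omega)/26<1/13$. For $q\in\mathcal B$, let $g_j(q)=\bar s_j-\langle h_j,q\rangle$. Let $d(q)$ be the least nonzero number among $1$, $\|q\|$ and the $|g_j(q)|$, and put $\mu(q)=\kappa d(q)$.

Choose finitely many centres $q\in\mathcal B$, including $0$, whose open balls of radii $\mu(q)$ cover $\mathcal B$. Let $\mu_*$ be the least of these radii, and put $\epsilon=\mu_*/(2K_0)$. These choices do not depend on $s'$, $\eta$ or the path.

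We divide the path into consecutive pieces. Each piece is given a centre $q$ whose ball contains its first point, and the first piece is given the centre $0$. Within a piece, call $j$ *inner* if $g_j(q)=0$ and *outer* otherwise. The piece is *complete* as soon as the sum $b$ of its outer $|c_j^{(k)}|$ reaches $\mu=\mu(q)$, and the next piece then begins. The last piece is incomplete and may contain no step.

For inner $j$ we have

$$r_j^{(k)}=s_j'+\xi_j^{(k)}-\langle h_j,y^{(k)}-q\rangle. \tag{9}$$

With the outer terms moved into $f^{(k)}$, the points $y^{(k)}-q$ thus form an $(s',\eta)$-path, and hence a $(0,2\epsilon)$-path. By Lemma 2.1, all points of the piece lie within $\mu+\mu+2\epsilon K_0\le3\mu$ of $q$, except possibly the last point of a complete piece. That point lies within $3\mu+b^\circ$ of $q$, where $b^\circ$ is the contribution of the last step to $b$.

Consequently, at every step of the piece and for every outer $j$,

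$$|r_j^{(k)}-g_j(q)|\le2\epsilon+3\mu\le4\mu\le4\kappa|g_j(q)|. \tag{10}$$

In particular $g_j(q)c_j^{(k)}\ge0$. Summing over the piece gives

$$D:=\sum_{k,j}g_j(q)c_j^{(k)}=\sum_{k,j}|g_j(q)||c_j^{(k)}|\ge d(q)\,b,\qquad\text{so that}\qquad\kappa D\ge\mu b.$$

*Step 3: The outer terms.* Let $y'$ and $y''$ be the first and last points of a piece. Summation over the piece yields

$$\sum_{k,j}\bar s_jc_j^{(k)}=D+\langle q,y''-y'\rangle\ge D+\tfrac12\|y''\|^2-\tfrac12\|y'\|^2-\tfrac12\|y''-q\|^2. \tag{11}$$

For a complete piece we have $\mu\le b$ and $b^\circ\le b$. Moreover, (3) and (10) give $(b^\circ)^2\le\bar\omega(1+4\kappa)D$. Since $\bar\omega/2=1-13\kappa$,

$$\tfrac12\|y''-q\|^2\le\tfrac92\mu^2+3\mu b^\circ+\tfrac12(b^\circ)^2\le\Big(\tfrac{15}2\kappa+\tfrac{\bar\omega}2+4\kappa\Big)D\le(1-\kappa)D.$$

The right side of (11) is then at least $\mu_*b+\frac12\|y''\|^2-\frac12\|y'\|^2$.

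For the last piece, either $q=0$ or $\|y''-q\|\le3\mu\le\|q\|/2$. In both cases $\|y''\|\ge\|y''-q\|$, so the right side of (11) is at least $\mu_*b-\frac12\|y'\|^2$.

Let $\bar b$ be the sum of $b$ over all pieces. Adding these estimates and using $y^{(0)}=0$, we obtain for the whole path

$$\sum_{k,j}\bar s_jc_j^{(k)}\ge\mu_*\bar b. \tag{12}$$

*Step 4: The inner terms.* Subtract from each point the centre of its piece, assigning a point shared by two pieces to the later one. By (9), this gives a single $(s',\eta)$-path starting at $0$, whose vectors $f^{(k)}$ consist of the outer terms and the changes of centre. There are at most $\bar b/\mu_*$ changes of centre, each of norm at most $4K_0$. The input is therefore at most $(1+4K_0/\mu_*)\bar b$.

Let $w'$ be the vector supplied for $(s',\eta)$ by the induction hypothesis, and apply (7) to this path. Restoring the outer terms adds at most $\bar b$ to its left side and changes its sum by at most $K'\bar b$. Hence the original path satisfies

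$$L(K'\eta)\le\sum_{k,j}w_j'c_j^{(k)}+K''\bar b,\qquad K''=1+K'(2+4K_0/\mu_*).$$

By (12), the vector $w=w'+(K''/\mu_*)\bar s$ satisfies (7). Its norm is bounded independently of $s'$ and $\eta$.

It remains to check the signs. If $\bar s_j=0$, then $s_j=s_j'$ and $w_j=w_j'$. If $\bar s_j\ne0$, then $|\bar s_j|\ge d(0)>\mu_*>\epsilon$, so both $s_j$ and $w_j$ have the sign of $\bar s_j$. This proves (6). □

We return to Algorithm 3.1 and measure its error by

$$E^{(k)}=\max\Big(\{\|x^{(k)}-x^*\|_Q\}\cup\{s_j:z_j^{(k)}>0\}\Big).$$

Let $H$ be a constant such that $\sum|\alpha_i|\le H\|\sum\alpha_ia_i\|$ for every linearly independent set of rows and all coefficients $\alpha_i$.

The next proof uses the idea of Lent and Censor [17] that an iterate solves a nearby problem exactly. Its second step is a form of the Lipschitz dependence of a polyhedral projection on the right-hand side [24].

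**Lemma 4.2** *There is $K_2\ge1$, depending only on $A$, $Q$ and $\bar\omega$, with the following property. Suppose that $\theta=\theta(l,k)>0$, that $\eta_\nu\le\zeta$ for all $\nu\ge l$, and that*

$$L_{l,k}(\zeta)\le\theta\zeta. \tag{13}$$

*Then $E^{(\nu)}\le K_2\zeta$ for all $\nu\ge k$.*

**Proof.** The hypotheses persist when $\zeta$ is increased, so we may assume $\zeta>0$. Put $\Lambda=8K_0$. Given $p$ numbers and $\tau_0>0$, there is $\tau\in\{\tau_0,\Lambda\tau_0,\dots,\Lambda^p\tau_0\}$ such that $(\tau,\Lambda\tau]$ contains none of the numbers. We use this observation twice.

*Step 1: Approximate optimality at iteration $k$.* Let $g_j=s_j-\langle h_j,y^{(l)}\rangle$. Choose $\tau\in[\zeta,\Lambda^p\zeta]$ so that every $j$ is either *near*, meaning $|g_j|\le\tau$, or *far*, meaning $|g_j|>\Lambda\tau$. We claim that

$$\|y^{(\nu)}-y^{(l)}\|\le4K_0\tau\qquad(l\le\nu\le k). \tag{14}$$

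Suppose this holds up to some $\nu<k$. In iterations $l,\dots,\nu$, each far residual has the sign of $g_j$ and modulus greater than $(\Lambda-4K_0-1)\tau\ge3\tau$. By (2) and (13), the far $|c_j|$ in these iterations sum to at most $2\tau$. Moving them into the input makes $y-y^{(l)}$ a $(0,2\tau)$-path. Lemma 2.1 gives $\|y^{(\nu+1)}-y^{(l)}\|\le2\tau+2K_0\tau$, which proves (14).

Suppose a far index has $g_j<0$. By Lemma 3.1(a) and (2), each iteration $\nu\in[l,k)$ that uses its row contributes at least $\frac32\tau\omega_\nu$ to $L_{l,k}(\zeta)$. This contradicts (13).

Thus every far index has $g_j>0$, and its multiplier does not increase during $[l,k)$. If that multiplier were positive at $k$, Lemma 3.1(b) would give the same contradiction. With $\tau'=5K_0\tau$, we conclude from (14) that

$$\langle h_j,y^{(k)}\rangle\le s_j+\tau'\ \text{ for all }j,\qquad\langle h_j,y^{(k)}\rangle\ge s_j-\tau'\ \text{ if }z_j^{(k)}>0. \tag{15}$$

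*Step 2: The error at iteration $k$.* The optimality conditions of P provide $z^*\ge0$ with $x^*=x^0-\sum z_j^*h_j$ and $z_j^*s_j=0$. By (5),

$$y^{(k)}=\sum_j(z_j^*-z_j^{(k)})h_j.$$

A positive coefficient implies $s_j=0$, and a negative one implies $z_j^{(k)}>0$. By (15), $y^{(k)}$ is therefore a nonnegative combination of vectors $\pm h_j$ whose inner products with $y^{(k)}$ are at most $\tau'$. By Carathéodory's theorem these vectors may be taken linearly independent. Hence $\|y^{(k)}\|^2\le\tau'H\|y^{(k)}\|$. Using (15) again, we get $E^{(k)}\le\zeta':=(H+1)\tau'$.

*Step 3: Later iterations.* Choose $\tau_1\in[\zeta',\Lambda^p\zeta']$ so that no slack lies in $(\tau_1,\Lambda\tau_1]$. The multipliers of the bounds with $s_j>\Lambda\tau_1$ vanish at $k$.

Suppose they vanish at $k,\dots,\nu$. Then $y^{(k)},\dots,y^{(\nu)}$ is a $(0,2\tau_1)$-path, and Lemma 2.1 gives $\|y^{(\nu)}\|\le3K_0\tau_1$. The residuals of these bounds at iteration $\nu$ are therefore positive, so their multipliers cannot increase. By induction they vanish for all $\nu\ge k$, and

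$$E^{(\nu)}\le3K_0\tau_1\le15(H+1)K_0^2\Lambda^{2p}\zeta.\qquad\square$$

Put $K_3=K_1K_2$ and

$$B^{(l)}=\|y^{(l)}\|+\sum_{j:\,s_j>0}z_j^{(l)},\qquad\text{so that}\quad B^{(0)}=R.$$

**Lemma 4.3** *Suppose that $\eta_\nu\le\eta$ for all $\nu\ge l$, and let $k>l$.*

(a) *We have $L_{l,k}(K_1\eta)\le K_1B^{(l)}$.*

(b) *If $[l,k)$ contains $t\ge1$ disjoint rounds, then $E^{(k)}\le K_3\max\{B^{(l)}/t,\ \eta\}$.*

**Proof.** Apply Lemma 4.1 to the slack vector $s\ge0$. Then $w\ge0$, and by Lemma 3.1 the sum in (7) equals $\langle w,z^{(l)}-z^{(k)}\rangle\le\langle w,z^{(l)}\rangle$. Together with (6), this gives (a).

By (a), one of the $t$ rounds has length at most $K_1B^{(l)}/t$ above the level $K_1\eta$. Lemma 4.2 applies to that round with $\zeta=K_1\max\{B^{(l)}/t,\eta\}$, which gives (b). □

**Theorem 4.1** *Let P be feasible. There is a constant $K$, depending only on $A$, $Q$ and $\bar\omega<2$, such that every run of Algorithm 3.1 has the following properties.*

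(a) *If the run is exact, then $\sum_k|c^{(k)}|\le KR$. In particular, $\{x^{(k)}\}$ and $\{u^{(k)}\}$ converge.*

(b) *Suppose that*

$$\sum_{k:\,i_k=i}\omega_k=\infty\quad\text{for every }i\in I. \tag{16}$$

*Then $\limsup_k\|x^{(k)}-x^*\|_Q\le K\limsup_k\eta_k$. In particular, $x^{(k)}\to x^*$ whenever $\eta_k\to0$.*

**Proof.** Part (a) is Lemma 4.3(a) with $l=0$ and $\eta=0$. Under (16), infinitely many disjoint rounds follow any iteration $l$. Lemma 4.3(b) then gives $\limsup_kE^{(k)}\le K_3\sup_{\nu\ge l}\eta_\nu$. Letting $l\to\infty$ proves (b). □

### 4.2 Rate of convergence

Define

$$\sigma(\tau)=\max\big(\{0\}\cup\{s_j:s_j\le\tau\}\big).$$

Let $s_{\min}$ be the least positive slack, with $s_{\min}=\infty$ if there is none. Then $\sigma(\tau)\le\tau$, and $\sigma(\tau)=0$ for $\tau<s_{\min}$. The following is our main result.

**Theorem 4.2** *There are $K\ge1$ and $\rho\in(0,1)$, depending only on $A$, $Q$ and $\bar\omega<2$, such that the following hold for all feasible data and every run of Algorithm 3.1 with $\eta_k\le\eta$ for all $k$.*

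(a) *If $t=t(k)\ge1$, then*

$$\|x^{(k)}-x^*\|_Q\le K(R/t+\eta).$$

*Moreover, $z_j^{(k)}=0$ for every bound whose slack exceeds the right side.*

(b) *If $t=t(k)\ge1$, then*

$$\|x^{(k)}-x^*\|_Q\le K\{\rho^tR+\sigma(KR/t)+\eta\}.$$

*If the rows of $A$ are linearly independent, the term $\sigma(KR/t)$ may be omitted.*

(c) *If the run is exact and $t(l)>KR/s_{\min}$, then for all $k>l$,*

$$\|x^{(k)}-x^*\|_Q\le\big(1+\theta(l,k)/K\big)^{-1/2}\,\|x^{(l)}-x^*\|_Q .$$

**Proof.** Each assertion remains true when $K$ or $\rho$ is increased, so the constants may be chosen separately.

(a) This is Lemma 4.3(b) with $l=0$.

(b) Fix $t$ disjoint rounds in $[0,k)$, and let $l_0$ be the end of the $\lceil t/2\rceil$th. By Lemma 4.3(b),

$$E^{(l)}\le K_3\max\{2R/t,\ \eta\}\qquad(l\ge l_0). \tag{17}$$

We first find $\zeta_0\ge\eta$, and a constant $K'$ independent of the data, such that

$$L_{l,l'}(\zeta_0)\le K'\|y^{(l)}\|\qquad(l'>l\ge l_0). \tag{18}$$

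By (17), the multiplier of a bound with slack greater than $\sigma(2K_3R/t)+K_3\eta$ vanishes from $l_0$ on. The run from $l_0$ on is thus a $(0,\eta')$-path with

$$\eta'=\sigma(2K_3R/t)+(K_3+1)\eta.$$

Lemma 2.1 gives (18) with $\zeta_0=2K_0\eta'$ and $K'=K_0$.

If the rows are independent, we make a different choice. Let $u_i^*$ be the upper minus the lower component of $z^*$ for row $i$. A positive upper slack implies $u_i^*\le0$, and a positive lower slack implies $u_i^*\ge0$. Since $y^{(l)}=A^T(u^*-u^{(l)})$,

$$\sum_{j:\,s_j>0}z_j^{(l)}\le\|u^{(l)}-u^*\|_1\le H\|y^{(l)}\|.$$

Lemma 4.3(a) then gives (18) with $\zeta_0=K_1\eta$ and $K'=K_1(1+H)$.

In either case, put $N_0=\lceil2K'K_2\rceil$. Suppose that $l\ge l_0$ and that $[l,l')$ contains $N_0$ disjoint rounds. By (18), one of them satisfies (13) with $\zeta=\max\{\zeta_0,K'\|y^{(l)}\|/N_0\}$. Lemma 4.2 yields

$$\|y^{(l')}\|\le\max\{K_2\zeta_0,\ \tfrac12\|y^{(l)}\|\}.$$

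The interval $[l_0,k)$ contains $\lfloor t/2\rfloor$ disjoint rounds. Applying the last estimate $\lfloor t/(2N_0)\rfloor$ times and using (17), we obtain

$$\|y^{(k)}\|\le K_2\zeta_0+2^{-\lfloor t/(2N_0)\rfloor}K_3(2R+\eta).$$

For $t<2N_0$ this follows directly from (17). Hence (b) holds with $\rho=2^{-1/(2N_0)}$.

(c) Take $K\ge K_3$. By Lemma 4.3(b), the multipliers of all bounds with positive slack vanish from $l$ on. The run from $l$ on is therefore a $(0,0)$-path. Put

$$X=\sum_{\nu\in[l,k)}\sum_j\lambda_j^{(\nu)}\big(r_j^{(\nu)}\big)^2.$$

By (4),

$$(2-\bar\omega)X\le\|y^{(l)}\|^2-\|y^{(k)}\|^2. \tag{19}$$

This settles the case $\theta=\theta(l,k)=0$.

Let $\theta>0$. For $\zeta>0$ we have $(|r|-\zeta)_+\le r^2/(4\zeta)$. Thus (13) holds with $\zeta=\{X/(4\theta)\}^{1/2}$, trivially so if $X=0$. Lemma 4.2 gives $\|y^{(k)}\|^2\le K_2^2X/(4\theta)$. Combining this with (19), we get

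$$\big\{1+4(2-\bar\omega)\theta/K_2^2\big\}\|y^{(k)}\|^2\le\|y^{(l)}\|^2,$$

which proves (c). □

In the setting of Subsection 2.1, we have $\theta(k,k+C)\ge\min\{1,\omega\}$. Part (c) therefore gives (1) with a factor independent of $C$ and of the data. It also replaces "for all large $k$" by the condition $t(k)>KR/s_{\min}$. Parts (a) and (b) cover the earlier iterations, whose number has no bound in terms of $A$, $Q$, $\omega$, $C$ and $R$ in general.

## 5 Sharpness of the results

Particular problems on which the iteration stalls are given in [2, 7, 22]. We show that every linear dependence among the rows produces a stall of the size permitted by Theorem 4.2(a).

**Theorem 5.1** *Let the rows of $A$ be linearly dependent. Fix $\omega_k\equiv\omega\in(0,2)$ and an almost cyclic order with constant $C$. Then there is $c_0>0$ such that, for every sufficiently large $k$, there are feasible data with $R=1$ for which the exact run satisfies*

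$$\max_{k\le l\le k+C}\|x^{(l)}-x^*\|_Q\ge c_0/k .$$

**Proof.** Let $S$ index a minimal dependent set of rows. It has at least two elements, which we label $1$ and $2$. Let $V$ be the orthogonal complement of the other rows in $S$. By minimality, the projections of $a_1$ and $a_2$ onto $V$ are nonzero and parallel. Reversing the sign of a row together with its interval does not affect the primal iterates. We may therefore write these projections as $\pi_1x^0$ and $\pi_2x^0$, with $\pi_1,\pi_2>0$ and a unit vector $x^0\in V$.

With this $x^0$, impose only the constraints

$$\langle a_1,x\rangle\le\epsilon_1,\qquad\langle a_2,x\rangle\le\epsilon_2,\qquad\langle a_i,x\rangle=0\quad(i\in S\setminus\{1,2\}).$$

If $\min\{\epsilon_1,\epsilon_2\}=0$, the feasible set is $\{x\in V:\langle x^0,x\rangle\le0\}$. Then $x^*=0$ and $R=1$.

First take $\epsilon_1=\epsilon_2=0$. By Theorem 4.1, $u^{(l)}$ tends to a vector $u^\infty$ with $A^Tu^\infty=x^0$. Hence $\pi_1u_1^\infty+\pi_2u_2^\infty=1$. After exchanging the labels if necessary, we have $u_1^\infty=3\mu$ for some $\mu>0$.

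Let $K$ and $\rho$ be as in Theorem 4.2. Since $t(l)$ grows at least linearly, we can fix $k_0$ with

$$u_1^{(k_0)}>2\mu,\qquad\sum_{l\ge k_0}2K\rho^{t(l)}\le\mu.$$

Now take $\epsilon_2=0$ and $\epsilon_1=\epsilon:=\mu/\{4K(k+C)\}$. The vector $u^{(k_0)}$ depends continuously on $\epsilon$, so $u_1^{(k_0)}>2\mu$ still holds for large $k$. All slacks are at most $\epsilon$. Lemma 3.1 and Theorem 4.2(b) thus give, for $l\ge k_0$,

$$|c^{(l)}|\le2(\epsilon+\|y^{(l)}\|)\le2K\rho^{t(l)}+4K\epsilon ,$$

where $k_0$ is taken large enough that $t(k_0)\ge1$. It follows that $u_1^{(l)}>0$ for $k_0\le l\le k+C$.

Row $1$ is used at some $l\in[k,k+C)$. By Lemma 3.1(b),

$$\langle a_1,y^{(l+1)}\rangle-(1-\omega)\langle a_1,y^{(l)}\rangle=\omega\epsilon .$$

Hence $\|y^{(l)}\|$ or $\|y^{(l+1)}\|$ is at least $\omega\epsilon/2$, which proves the theorem. □

For exact runs with a fixed parameter and an almost cyclic order, Theorems 4.2 and 5.1 give a dichotomy. The largest error from iteration $k$ on, taken over all feasible data with $R=1$, decays geometrically if the rows are independent. It has the exact order $1/k$ if they are dependent.

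Two further points can be seen with the single constraint $\langle a_i,x\rangle=0$ and $x^0=a_i$, all other bounds being infinite.

- If both bounds of this row are always read as $\eta$ and (16) holds, the iterates tend to $\eta a_i$. The linear dependence on $\eta$ is therefore best possible.
- In an exact run, $x^{(k)}=\prod_{l<k,\ i_l=i}(1-\omega_l)\,a_i$. The product has a nonzero limit if the sum in (16) is finite for this row and no $\omega_l$ equals one. Thus, for prescribed sequences $\{i_k\}$ and $\{\omega_k\}$ with all $\omega_k\ne1$, condition (16) is necessary as well as sufficient for exact runs to converge to $x^*$ for all feasible data.

## 6 Conclusion

For feasible interval constrained problems, we have extended the asymptotic theorem of [21] to an estimate that holds from the first round and is uniform in the data. It allows any order of the rows, any relaxation parameters in $(0,\bar\omega]$ with $\bar\omega<2$, and persistent errors in the bounds. The constants come from finite coverings and may be very large, and we have not determined how they depend on the size and conditioning of $A$. Errors in the updates of $x^{(k)}$ and $u^{(k)}$ that violate (5) lie outside our analysis.
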